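# The Optimal Rate at Every Instance for Stochastic Optimization with Multiple Expectation Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for convex programs with expectation constraints are often judged by their expected optimality gap and the expected value of each constraint. The worst-case rate with $N$ samples is $N^{-1/2}$. We determine the best rate at each individual problem. Let $\omega(r)$ measure how far the solution moves when the problem is perturbed by $r$. We give one algorithm, using $N$ samples on average, that attains the rate $N^{-1/2}\omega(N^{-1/2})$, up to logarithms, on every smooth, strictly feasible convex problem over a polytope. It needs no strong convexity, no uniqueness of multipliers and no knowledge of $\omega$. For convex polynomial programs whose noise has a Gaussian component, we prove matching local minimax lower bounds down to the level $1/N$. A deterministic sample size gives the same rate when the Lagrange multiplier is unique. Otherwise it cannot beat $(N\log N)^{-1/2}$. For example, one redundant constraint can slow a problem from $N^{-1}$ to $N^{-3/4}$ with a random sample size, and to $N^{-1/2}$ with a fixed one.

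## 1 Introduction

Consider the problem

$$
\min_{x\in\mathcal X}\ g_0(x):=\mathbb E_P\,G_0(x,\xi)\quad\text{subject to}\quad g_j(x):=\mathbb E_P\,G_j(x,\xi)\le 0,\quad j=1,\dots,m. \tag{1}
$$

Here $\mathcal X\subset\mathbb R^d$ is a known polytope, each $G_j(\cdot,\xi)$ is convex, and $P$ is seen only through independent samples. Following Lan and Zhou [14] and Basu and Nandy [3], we say that a random point $\hat x\in\mathcal X$ has risk at most $\varepsilon$ if

$$
\mathbb E\,g_0(\hat x)-g_0(x^*)\le\varepsilon\quad\text{and}\quad \mathbb E\,g_j(\hat x)\le\varepsilon\quad (j=1,\dots,m), \tag{2}
$$

where $x^*$ solves (1). This criterion suits constraints that are enforced in aggregate, such as the guardrail metrics of the online platform in [3].

The standard methods are sample average approximation (SAA) and stochastic approximation. Cooperative methods [3, 14] and primal-dual methods [8, 21] come with bounds of order $N^{-1/2}$. The faster strongly convex rate in [14] counts iterations, each of which needs its own estimate of the constraint. The recent bounds of Yu, Lee and Lee [22] leave the constraints at order $N^{-1/2}\log N$ even under strong convexity. If violation is measured by its positive part, $N^{-1/2}$ is unavoidable even for strongly convex objectives [1]. That lower bound does not apply to (2).

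Basu and Nandy call the rate $N^{-1/2}$ optimal by appeal to [2], a worst-case bound for problems without expectation constraints. This leaves open what the constraints cost, and which problems are actually hard. Local minimax theory answers such questions when the feasible set is known [11, 20, 23]. For estimated constraints, the limit law of the SAA value is known [18], as is the impossibility of unbiased estimation at a kink [12]. To our knowledge, the optimal rate in (2) at a given problem has not been determined.

We show that it is governed by the sensitivity of the solution. Let $\Pi(u,b)$ be problem (1) with objective $g_0(x)-u\cdot x$ and constraints $g_j(x)+b_j\le0$. Fix a solution $x^*$ and put

$$
\omega(r):=r+\sup\big\{|x-x^*| : x\text{ solves }\Pi(u,b),\ |u|\le r,\ |b|_\infty\le r\big\}.
$$

For polynomial data, $\omega(r)\asymp r^\alpha$ with a rational $\alpha\in[0,1]$. If the noise has a Gaussian component, the local minimax risks are as follows, up to logarithmic factors.

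| | unique multiplier | several multipliers |
|---|---|---|
| exactly $N$ samples | $N^{-(1+\alpha)/2}$ | $N^{-1/2}$ |
| $N$ samples on average | $N^{-(1+\alpha)/2}$ | $N^{-(1+\alpha)/2}$ |

There is one qualification. When $\alpha=1$ and the multiplier is unique, the entries $1/N$ are upper bounds only, and some such problems are easier still. SAA attains the first row. A new algorithm attains the second, and its guarantee holds for all smooth convex data.

The algorithm borrows two ideas. Its random number of levels comes from multilevel debiasing [5, 17]. The usual single-term estimators can leave $\mathcal X$, and at a kink they cannot have both finite variance and finite expected cost [10, Example 4.8]. To stay in $\mathcal X$ we commit probability mass under increasing lower envelopes, as Bernoulli factories do [15] (see [16] for factories on polytopes). The linearization in our analysis is standard in perturbation theory [7].

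Section 2 describes the algorithm, and Section 3 proves the upper and lower bounds. Section 4 computes the rates in examples, and Section 5 discusses limitations. The lemmas are proved in Section 6.

## 2 Staged Sample Approximation (SSA)

A *problem* is a tuple $\phi=(\phi_0,\dots,\phi_m)$ of convex differentiable functions. Write $v(\phi)$ for its optimal value over $\mathcal X$, set to $0$ if it is infeasible. The error of a point is

$$
e_\phi(x):=\max\{\phi_0(x)-v(\phi),\ \phi_1(x),\dots,\phi_m(x)\}.
$$

Write $\mathcal X=\{x:s_i(x)\ge0\text{ for all }i\}$ with finitely many affine, 1-Lipschitz functions $s_i$.

Let $r_k:=(\log N)^k/\sqrt N$, and let $L$ be the largest integer with $2^L\le1/r_5$. For $0\le\ell\le L$ put

$$
n_\ell=4^\ell\lfloor N/\log N\rfloor,\qquad \Delta_\ell=2^{-\ell}r_4,\qquad w_\ell=4^{-\ell}.
$$

Let $p_\ell=\frac34w_\ell$ for $\ell<L$ and $p_L=w_L$, so that $\sum_{k\ge\ell}p_k=w_\ell$. Let $\hat g^\ell$ be the sample average problem built from the first $n_\ell$ observations.

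**Algorithm 1 (SSA).**

1. Draw $K\in\{0,\dots,L\}$ with probabilities $p_\ell$, and take $n_K$ observations.
2. *Hedge.* For $j=1,\dots,m$, let $\phi^j$ be $\hat g^0$ with $r_2$ added to its $j$th constraint. Choose $x_0,x^{(1)},\dots,x^{(m)}\in\mathcal X$ to minimize $\max_j e_{\phi^j}(x^{(j)})$, subject to $|x^{(j)}-x_0|\le r_3$ for all $j$.
3. *Refine.* For $\ell=1,\dots,K$, let $x_\ell$ minimize $e_{\hat g^\ell}$ over $\{x\in\mathcal X:|x-x_{\ell-1}|\le\Delta_\ell\}$.
4. *Commit.* For $\ell=0,\dots,K$, put $y_\ell=(x_\ell-\sum_{k<\ell}p_kz_k)/w_\ell$. If $\ell=L$, set $z_L=y_L$. Otherwise let $z_\ell$ be the point of $\mathcal X$ nearest to $y_\ell$ such that
$$
\sum_{k\le\ell}p_k\,s_i(z_k)\le\big(s_i(x_\ell)-\Delta_\ell\big)_+\quad\text{for all }i. \tag{3}
$$
5. Return $\hat x=z_K$.

Every optimization step is a convex program, with ties broken by least norm. For large $N$, the expected sample size is at most $(L+1)N/\log N\le N$.

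Step 2 looks for a point that can be repaired cheaply whichever constraint turns out to bind. An SAA solution need not have this property. Step 4 makes the average of the output over $K$ equal to $x_L$, a point based on nearly $N^2$ observations.

## 3 Convergence Analysis

We make the following assumption throughout.

**Assumption 1.** On an open convex set containing $\mathcal X$, each $G_j(\cdot,\xi)$ is convex and differentiable. On this set, $|G_j|$, $|\nabla G_j|$ and the Lipschitz constant of $\nabla G_j$ are bounded by a variable $M(\xi)$ that is sub-Gaussian under $P$. Some point of $\mathcal X$ satisfies $g_j<0$ for all $j\ge1$.

To exclude procedures tailored to one distribution, we take the worst case over

$$
\mathcal U_N:=\{Q:\chi^2(Q\|P)\le(\log N)/N\}.
$$

Let $g^Q$ be the problem defined by $Q$. Let $\mathrm{risk}_Q(\hat x)$ be the least $\varepsilon$ in (2) when both the data and the problem come from $Q$. Define

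$$
R_N^{\rm seq}:=\inf_{\hat x}\ \sup_{Q\in\mathcal U_N}\mathrm{risk}_Q(\hat x).
$$

The infimum runs over randomized procedures that stop sampling at a stopping time $\tau$ with $\mathbb E_Q\tau\le N$ for all $Q\in\mathcal U_N$. Define $R_N^{\rm fix}\ge R_N^{\rm seq}$ by requiring $\tau=N$. Our lower bounds apply even to procedures that know $P$. Our upper bounds use procedures that do not.

The constants $c,C>0$, and the meaning of "large $N$" and "small $r$", depend only on problem (1). They never depend on $Q$. We translate so that $x^*=0$ and $g_0(0)=0$, and abbreviate $e=e_g$ and $e_Q=e_{g^Q}$.

**Proof overview.** Lemmas 2 and 3 show that a perturbation of size $r$ behaves like a linear program, up to an error $r\omega(Cr)$. Lemma 4 then shows that a point can be repaired by a short move, provided it has paid little for curvature. Step 2 of SSA finds such a point, and Lemma 5 turns the short moves into rare events of small total cost (Theorem 1). For the lower bound, we show that a procedure that was too accurate would yield a nearly optimal point farther from $x^*$ than $\omega$ allows (Theorem 2). Theorem 3 treats fixed sample sizes.

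### 3.1 Supporting Results

**Sampling error.** Let $\|\phi\|:=\max_j\sup_{\mathcal X}\max\{|\phi_j|,|\nabla\phi_j|\}$.

**Lemma 1.** *For $Q\in\mathcal U_N$ we have $\|g^Q-g\|\le C\sqrt{(\log N)/N}$. The functions $g_j^Q$ and their gradients are bounded by $C$ and are $C$-Lipschitz. The average $\hat g$ of $n$ samples from $Q$ satisfies*
$$
\Pr\big(\|\hat g-g^Q\|>t/\sqrt n\big)\le Ce^{-ct^2}\quad\text{for all }t>0.
$$

Problems near $g$ share a strictly feasible point, so their multipliers are uniformly bounded. For such problems $\phi,\psi$ and all $x\in\mathcal X$,

$$
v(\phi)\le\phi_0(x)+C\max_{j\ge1}\phi_j(x)_+,\qquad |e_\phi(x)-e_\psi(x)|\le C\|\phi-\psi\|. \tag{4}
$$

The second bound follows by applying the first at a solution of the other problem. By (4) and compactness, $\omega(r)\to0$ as $r\to0$ if the solution of (1) is unique. Otherwise $\omega\ge c$.

**Linearization.** Let $J=\{j\ge1:g_j(0)=0\}$ and $a_j=\nabla g_j(0)$. Define the remainders

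$$
B_j(x):=g_j(x)-g_j(0)-a_j\cdot x\in[0,C|x|^2].
$$

Let $T$ be the tangent cone of $\mathcal X$ at $0$. It contains $\mathcal X$ and agrees with it near $0$. The Lagrange multipliers form the nonempty compact set

$$
\Lambda=\Big\{\lambda\ge0\text{ supported on }J:\ \Big(a_0+\sum_j\lambda_ja_j\Big)\cdot h\ge0\text{ for all }h\in T\Big\}.
$$

For $\lambda\in\Lambda$ put $\Phi_\lambda=g_0+\sum_j\lambda_jg_j$ and $B_\lambda=B_0+\sum_j\lambda_jB_j$. Then $\Phi_\lambda\ge B_\lambda\ge0$ on $\mathcal X$. Let $J_+$ be the union of the supports of all multipliers, and fix $\lambda^\circ\in\Lambda$ with support $J_+$. Finally, put

$$
\sigma(b):=\max_{\lambda\in\Lambda}\lambda\cdot b,\qquad S(b):=\{h\in T:\ a_0\cdot h\le\sigma(b),\ \ a_j\cdot h+b_j\le0\ (j\in J)\}.
$$

Strict feasibility and linear programming duality show that $S(b)\ne\emptyset$ for every $b$.

Hoffman's bound [13] states that the distance to a nonempty polyhedron $\{h:Ah\le q\}$ is at most a constant times the largest violation of its inequalities. The constant depends only on $A$. Hence, for $h\in T$,

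$$
\mathrm{dist}(h,S(b))\le C\max\Big\{0,\ a_0\cdot h-\sigma(b),\ \max_{j\in J}(a_j\cdot h+b_j)\Big\}. \tag{5}
$$

**Lemma 2.** *If $x\in\mathcal X$, $e(x)\le r$ and $\lambda\in\Lambda$, then $|x|\le\Phi_\lambda(x)/r+\omega(Cr)$.*

**Lemma 3.** *Let $\|\phi-g\|\le r$ with $r$ small. Put $b=(\phi_j(0))_{j\ge1}$, and let $\lambda\in\Lambda$ attain $\sigma(b)$.*

*(a) Some $k\in\mathcal X$ with $|k|\le Cr$ satisfies $\phi_0(k)\le\phi_0(0)+\sigma(b)+Cr^2$ and $\phi_j(k)\le Cr^2$ for $j\ge1$.*

*(b) We have $-Cr\omega(Cr)\le v(\phi)-\phi_0(0)-\sigma(b)\le Cr^2$.*

*(c) If $x\in\mathcal X$ and $e_\phi(x)\le r$, then $r|x|+\Phi_\lambda(x)\le C\big(e_\phi(x)+r\omega(Cr)\big)$.*

**Repair and commitment.** The next two lemmas justify Steps 3 and 4.

**Lemma 4.** *There are constants $C,D_0>0$ with the following property. Let $\|\phi-g\|\le r$ and $\omega(Cr)\le D\le D_0$. Suppose that $x\in\mathcal X$ satisfies*
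$$
e_\phi(x)\le r,\qquad |x|\le D,\qquad B_j(x)\le rD\quad(j\in J_+\cup\{0\}).
$$
*Then some $x'\in\mathcal X$ has $|x'-x|\le C(e_\phi(x)+rD)$ and $e_\phi(x')\le CrD$.*

**Lemma 5.** *Let $N$ be large, and let $x_0,\dots,x_L\in\mathcal X$ satisfy $|x_\ell-x_{\ell-1}|\le\Delta_\ell$. Then Step 4, run up to level $L$, defines points $z_\ell\in\mathcal X$ with*
$$
\sum_{\ell=0}^Lp_\ell z_\ell=x_L\qquad\text{and}\qquad|z_\ell-x_L|\le C2^\ell r_4 .
$$

**Conditions for lower bounds.** A lower bound needs some noise in the data. One case also needs mild regularity.

**Assumption 2.** We can write $\xi=(\xi^\circ,\zeta)$, where $\zeta=(\zeta_0,\zeta_1,\dots,\zeta_m)\sim\mathcal N(0,\nu^2I_{d+m})$ is independent of $\xi^\circ$ and $\nu>0$. On $\mathcal X$, we have $G_0=G_0^\circ(x,\xi^\circ)+\zeta_0\cdot x$, up to a term free of $x$, and $G_j=G_j^\circ(x,\xi^\circ)+\zeta_j$ for $j\ge1$.

**Assumption 3.** For some $\alpha\in[0,1]$, $\omega(r)\asymp r^\alpha$ as $r\to0$. Moreover, $B_j(tx)\le Ct^2B_j(x)$ for all $j$, $x\in\mathcal X$ and $t\in[0,1]$.

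**Lemma 6.** *Assumption 3 holds, with $\alpha$ rational, whenever $g_0,\dots,g_m$ are polynomials.*

Under Assumption 2, shifting the mean of $\zeta$ gives a distribution $Q_{u,b}$ whose problem is $\Pi(u,b)$. It lies in $\mathcal U_N$ when $|(u,b)|\le c\sqrt{(\log N)/N}$. By Wald's identity, the Kullback–Leibler divergence between two stopped experiments is the expected sample size times the one-sample divergence. Pinsker's inequality then shows that the laws of $\hat x$ under two such shifts satisfy

$$
\mathrm{TV}\le C\sqrt N\,|(u,b)-(u',b')|. \tag{6}
$$

### 3.2 Main Results

**Theorem 1.** *Under Assumption 1, for all large $N$, SSA uses at most $N$ samples on average and satisfies*
$$
\sup_{Q\in\mathcal U_N}\mathrm{risk}_Q(\hat x)\le\frac{\log^5N}{\sqrt N}\ \omega\!\left(\frac{\log^5N}{\sqrt N}\right).
$$

*Proof.* Put $D=\omega(r_5)$ and $\gamma=r_4D$. It suffices to bound the risk by $C\gamma$.

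Imagine that all $n_L$ observations are drawn, independently of $K$, and that the algorithm is run to level $L$. This does not change $z_0,\dots,z_K$. By Lemma 5 and smoothness, for every $j$,

$$
\sum_\ell p_\ell\,g_j^Q(z_\ell)\le g_j^Q(x_L)+C\sum_\ell p_\ell4^\ell r_4^2\le g_j^Q(x_L)+Cr_4r_5 . \tag{7}
$$

Note that $r_4r_5\le\gamma$. By Lemma 1, with probability at least $1-1/N$,

$$
\|\hat g^\ell-g^Q\|\le C2^{-\ell}r_1\quad\text{for all }\ell\le L. \tag{8}
$$

The complementary event contributes at most $C/N$ to the risk. It remains to prove that $e_Q(x_L)\le C\gamma$ on the event (8).

On this event $\|\phi^j-g\|\le2r_2$. Taking all points equal to $0$ in Step 2 gives an objective value at most $Cr_2$. Therefore $e_Q(x_0)\le Cr_3$, and $e_Q(x_L)\le Cr_4$. If the solution of (1) is not unique, then $D\ge c$ and we are done. Assume from now on that it is unique, so that $D\to0$ and $\gamma=o(r_4)$.

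*The iterates have small remainders.* In Step 2 we could take $x_0=0$, and let $x^{(j)}$ be the point given by Lemma 3(a) for $\phi^j$. This choice is admissible because $Cr_2\le r_3$. By Lemma 3(b), its objective value is at most $Cr_2\omega(Cr_2)\le\gamma$. So the points actually chosen satisfy $e_{\phi^j}(x^{(j)})\le\gamma$.

Let $\lambda^j\in\Lambda$ attain $\sigma(b^j)$, where $b^j=(\phi_i^j(0))_{i\ge1}$. Lemma 3(c), with $r=r_4$, gives

$$
|x^{(j)}|\le CD,\qquad B_{\lambda^j}(x^{(j)})\le\Phi_{\lambda^j}(x^{(j)})\le C\gamma .
$$

For $i\in J$ we have $b^j_i=r_2\mathbf 1_{\{i=j\}}+O(r_1)$. Hence, for $j\in J_+$, the inequality $\lambda^j\cdot b^j\ge\lambda^\circ\cdot b^j$ forces $\lambda^j_j\ge\lambda^\circ_j/2$. It follows that $B_j(x^{(j)})\le C\gamma$ for $j\in J_+$. We also have $B_0(x^{(1)})\le C\gamma$.

Every $x_\ell$ lies within $2r_4$ of every $x^{(j)}$, and the remainders have gradients of size at most $CD$ in this region. Thus

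$$
|x_\ell|\le CD,\qquad B_j(x_\ell)\le C\gamma\qquad(j\in J_+\cup\{0\},\ \ell\le L).
$$

*The refinement succeeds.* We can now apply Lemma 4 with $\phi=g^Q$, $r=r_4$ and a constant multiple of $D$. It gives a constant $C_1\ge1$ such that, whenever $e_Q(x_{\ell-1})\le r_4$, some $x'\in\mathcal X$ satisfies

$$
|x'-x_{\ell-1}|\le C_1\big(e_Q(x_{\ell-1})+\gamma\big),\qquad e_Q(x')\le C_1\gamma .
$$

Let $\ell^*$ be the last index $\ell\le L$ with $\Delta_\ell\ge2C_1(C_1+1)\gamma$. We claim that

$$
e_Q(x_\ell)\le C_1\gamma+\Delta_\ell/(4C_1)\qquad(\ell\le\ell^*).
$$

This holds for $\ell=0$, since $e_Q(x_0)\le Cr_3$. If it holds for $\ell-1$, then

$$
|x'-x_{\ell-1}|\le C_1(C_1+1)\gamma+\Delta_\ell/2\le\Delta_\ell .
$$

So $x'$ is a candidate in Step 3. By (4) and (8), $e_Q(x_\ell)\le C_1\gamma+C2^{-\ell}r_1$, which proves the claim for large $N$.

Finally, $\Delta_{\ell^*}\le C\gamma$. This follows from maximality if $\ell^*<L$, and from $\Delta_L\le2r_4r_5$ if $\ell^*=L$. Since $|x_L-x_{\ell^*}|\le\Delta_{\ell^*}$, we obtain $e_Q(x_L)\le C\gamma$. ∎

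The proof also gives $\mathbb E\,e_Q(\hat x)\le Cr_4$, because $\sum_\ell p_\ell|z_\ell-x_L|\le Cr_4$. So SSA keeps the usual rate, up to logarithms, when violations are measured by their positive parts.

**Theorem 2.** *Under Assumptions 1–3, suppose that $\alpha<1$ or that the multiplier is not unique. Then, for all large $N$,*
$$
R_N^{\rm seq}\ge cN^{-(1+\alpha)/2}.
$$

*Proof.* Fix a procedure, and let $\varepsilon$ be its worst risk on $\mathcal U_N$. Since $\Phi_\lambda\ge0$ for every $\lambda\in\Lambda$, under any $Q_{u,b}\in\mathcal U_N$ we have

$$
\mathbb E\,g_0(\hat x)\ge\sigma(b)-C\varepsilon. \tag{9}
$$

*Case $\alpha=0$.* There is a second solution $x'\ne0$. Take $b=0$ and $u=\pm rx'$. The two optimal values are at most $-r|x'|^2$ and $0$. By (9),

$$
\mathbb E_+[x'\cdot\hat x]\ge|x'|^2-C\varepsilon/r,\qquad \mathbb E_-[x'\cdot\hat x]\le C\varepsilon/r .
$$

For $r=c/\sqrt N$, (6) shows that these expectations differ by at most $|x'|^2/2$. Hence $\varepsilon\ge cr$.

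*Case $0<\alpha<1$.* Let $\eta>0$ be a small constant, to be chosen below. The constants $c,C$ do not depend on $\eta$. Put $r=c\eta/\sqrt N$ and $D=\omega(r)$, so that $r=o(D)$. We assume that $\varepsilon\le\eta rD$ and derive a contradiction for large $N$.

Choose $|u|,|b|_\infty\le r$ such that $\Pi(u,b)$ has a solution $y$ with $|y|\ge D/2$. Put $u'=u+ry/|y|$ and $Q=Q_{u',b}$. The point $y$ is feasible for $\Pi(u',b)$. By Lemma 3(b), applied to $\Pi(u,b)$, the optimal value of $\Pi(u',b)$ is therefore at most $\sigma(b)+Cr^2-rD/2$.

Let $h=\mathbb E_Q\hat x$. For every $\mu\in\Lambda$, the risk bound under $Q$ gives

$$
0\le\mathbb E_Q\Phi_\mu(\hat x)\le\sigma(b)-\mu\cdot b+2r|h|-rD/2+Cr^2+C\varepsilon. \tag{10}
$$

Let $\lambda$ attain $\sigma(b)$. Taking $\mu=\lambda$ shows that $|h|\ge D/5$, if $\eta$ is small and $N$ is large. By Jensen's inequality, $h$ has error at most $\varepsilon$ in $\Pi(u',b)$. Thus $e(h)\le Cr$ by (4), and $|h|\le CD$ by Lemma 3(c). From (10) and the risk bound under $P$, we get

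$$
\mathbb E_QB_\lambda(\hat x)\le CrD,\qquad\mathbb E_QB_{\lambda^\circ}(\hat x)\le Cr,\qquad\mathbb E_PB_\mu(\hat x)\le C\eta rD\quad(\mu\in\Lambda).
$$

By (6) and the choice of $r$, the laws of $\hat x$ under $P$ and $Q$ are within total variation $\eta$. Write them as $(1-\eta)\pi+\eta\pi_P$ and $(1-\eta)\pi+\eta\pi_Q$. Let $\bar x$ and $\bar x'$ be the means of $\pi$ and $\pi_Q$, and put

$$
k:=h/2=\tfrac12(1-\eta)\bar x+\tfrac12\eta\bar x' .
$$

Convexity and Assumption 3 give

$$
B_\mu(k)\le(1-\eta)B_\mu(\bar x)+C\eta^2B_\mu(\bar x')\le\mathbb E_PB_\mu(\hat x)+C\eta\,\mathbb E_QB_\mu(\hat x).
$$

We have therefore gained a factor $\eta$:

$$
B_\lambda(k)\le C\eta rD,\qquad B_{\lambda^\circ}(k)\le C\eta r. \tag{11}
$$

Next we remove the linear part of the error at $k$. Let $b'_j=0$ for $j\in J_+$ and $b'_j=B_j(k)$ otherwise, so that $\sigma(b')=0$. Since $e(k)\le Cr$, (5) gives $k'\in S(b')$ with $|k'-k|\le Cr$. For large $N$, the point $k'$ lies in $\mathcal X$ and satisfies the constraints outside $J$.

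Each $B_\mu$ is nonnegative near $0$ and has a Lipschitz gradient. A gradient step from $k$ therefore shows that $|\nabla B_\mu(k)|^2\le CB_\mu(k)$. Consequently $B_\mu(k')\le2B_\mu(k)+Cr^2$. Together with (11) and $k'\in S(b')$, this gives

$$
\begin{aligned}
g_j(k')&\le B_j(k')\le C(\eta r+r^2)&&(j\in J_+\cup\{0\}),\\
g_j(k')&\le B_j(k')-B_j(k)\le CrD&&(j\in J\setminus J_+),\\
\Phi_\lambda(k')&\le B_\lambda(k')\le C(\eta rD+r^2).
\end{aligned}
$$

In particular, $e(k')\le\sqrt\eta\,r$ if $\eta$ is small and $N$ is large. Lemma 2, at scale $\sqrt\eta\,r$, yields

$$
D/10-Cr\le|k'|\le C\big(\sqrt\eta+\eta^{\alpha/2}\big)D+Cr/\sqrt\eta .
$$

Fix $\eta$ so small that the coefficient of $D$ on the right is below $1/20$. Since $r=o(D)$, this is a contradiction. Hence $\varepsilon>\eta rD\asymp N^{-(1+\alpha)/2}$.

*Case $\alpha=1$, with distinct multipliers $\lambda,\lambda'$.* Put $b=\lambda-\lambda'$ and $\kappa=|b|^2/\nu^2$. Let $H(t)=\mathbb E\,g_0(\hat x)$ under $Q_{0,tb}$. Since $\sigma(b)+\sigma(-b)\ge|b|^2$, (9) gives, for small $t>0$,

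$$
\tfrac12\big(H(t)+H(-t)\big)-H(0)\ge t|b|^2/2-C\varepsilon .
$$

After $n$ samples, the likelihood ratio of $Q_{0,tb}$ to $P$ is $\exp(tW_n-\kappa nt^2/2)$, where $W_n\sim\mathcal N(0,\kappa n)$ under $P$. The equal mixture of the stopped experiments at $\pm t$ thus has likelihood ratio

$$
\cosh(tW_\tau)\,e^{-\kappa\tau t^2/2}\ge1-\kappa\tau t^2/2 .
$$

Its total variation distance from the experiment at $t=0$ is at most $\kappa Nt^2/2$. Hence $t|b|^2/2-C\varepsilon\le CNt^2$. Taking $t$ to be a small multiple of $1/N$ gives $\varepsilon\ge c/N$. ∎

**Theorem 3.** *Under Assumption 1, the following hold for all large $N$.*

*(a) SAA with $N$ samples has risk at most $C/\sqrt N$ on $\mathcal U_N$. If the multiplier is unique, its risk is also at most $r_2\,\omega(r_2)$.*

*(b) If the multiplier is not unique and Assumption 2 holds, then $R_N^{\rm fix}\ge c/\sqrt{N\log N}$.*

*Proof.* (a) Let $\hat x$ solve the sample problem $\hat g$, or be any point of $\mathcal X$ if that problem is infeasible. Then $e_Q(\hat x)\le C\|\hat g-g^Q\|$. This follows from (4) when the norm is small, and from boundedness otherwise. Lemma 1 gives the first bound.

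Now let $\Lambda=\{\lambda\}$. Put $Z_j=\hat g_j(0)-g_j^Q(0)$ and $\gamma=r_1\omega(r_2)$. With probability at least $1-N^{-2}$ we have $\|\hat g-g\|\le r_1$. On this event, Lemma 3(c) gives $|\hat x|\le C\omega(r_2)$, and so

$$
g_j^Q(\hat x)=\hat g_j(\hat x)-Z_j+O(\gamma).
$$

For $j\ge1$, this is at most $-Z_j+C\gamma$. For $j=0$, apply Lemma 3(b) to both $\hat g$ and $g^Q$. Since $\sigma$ is linear,

$$
g_0^Q(\hat x)-v(g^Q)=\sum_{j\ge1}\lambda_jZ_j+O(\gamma).
$$

The $Z_j$ have mean zero. By Cauchy–Schwarz, the exceptional event contributes $O(1/N)$. The risk is therefore at most $C\gamma\le r_2\omega(r_2)$.

(b) We use polynomial approximation, as in the estimation of nonsmooth functionals [9]. Define $b$, $\kappa$ and $H$ as in the last case of Theorem 2, and put $r=c\sqrt{(\log N)/N}$. By (9) and the upper bound in Lemma 3(b),

$$
|H(t)-\sigma(tb)|\le C(\varepsilon+r^2)\qquad(|t|\le r).
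$$

The function $\sigma(tb)$ is linear in $t$ plus $\beta|t|$, with $\beta\ge|b|^2/2$.

Since the sample size is fixed,

$$
H(z)=\mathbb E_P\big[g_0(\hat x)\exp(zW_N-\kappa Nz^2/2)\big]
$$

is an entire function with $|H(z)|\le C\exp(\kappa N|z|^2/2)$. It is bounded by $N^C$ on $|z|\le2r$. By Cauchy's estimates, its Taylor polynomial of some degree $q\le C\log N$ is within $1/N$ of it on $[-r,r]$.

Bernstein's theorem [4] states that every polynomial of degree at most $q$ has uniform distance at least $cr/q$ from $|t|$ on $[-r,r]$. Thus $\varepsilon+r^2+1/N\ge cr/\log N$, which proves (b). ∎

Theorems 1–3 and Lemma 6 establish the table in Section 1. In particular, under Assumptions 1–3, SAA is optimal among fixed-size procedures and SSA is optimal among all procedures, up to logarithms and down to the level $1/N$.

## 4 Examples

Rates in this section omit logarithms, and lower bounds use Assumption 2.

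### 4.1 The Price of a Redundant Constraint

On $\mathcal X=[-1,1]^2$, with coordinates $(x_1,x_2)$, take

$$
g_0=-x_1,\qquad g_1=x_1+x_2^2,\qquad g_2=x_1 .
$$

The first constraint implies the second, and the solution is $0$.

Without $g_2$, the multiplier is unique. The perturbed solution has $x_2=u_2/(2+2u_1)$ and $x_1=-b_1-x_2^2$. So $\alpha=1$, and SAA has risk of order $1/N$.

With $g_2$, every $\lambda\ge0$ with $\lambda_1+\lambda_2=1$ is a multiplier. Perturbed solutions satisfy $e(x)\le Cr$, which gives $|x_1|\le Cr$ and $x_2^2\le Cr$. Conversely, $(0,\sqrt r)$ solves $\Pi(0,(-r,0))$. So $\alpha=1/2$. The optimal rate is now $N^{-3/4}$ with a random sample size, and $N^{-1/2}$ with a fixed one.

Replacing $x_2^2$ by $x_2^{2q}$ gives $\alpha=1/(2q)$, and the optimal rate $N^{-1/2-1/(4q)}$. Infinitely many exponents therefore occur with two variables and two constraints.

### 4.2 Treatment Allocation with Guardrail Metrics

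The application in [3] is a linear program over a product of simplices. Suppose its coefficient vectors are independent, nondegenerate Gaussians. Then Assumption 2 holds: the coordinates of $x$ have a constant sum on $\mathcal X$, so a Gaussian intercept can be split off from each constraint.

If the optimal allocation is not unique, then $\alpha=0$ and the rate $N^{-1/2}$ is optimal. If it is unique, Hoffman's bound gives $|x|\le Ce(x)$, so $\alpha=1$ and SSA attains $1/N$. A fixed sample size attains $1/N$ only if the multiplier is unique as well.

Here the randomization can be read as a staged rollout. A fraction $p_\ell$ of the members receives allocation $z_\ell$ once $n_\ell$ observations are available. The average member waits for at most $N$ observations. By (7) and (8), the aggregate metrics satisfy the bound of Theorem 1 with probability at least $1-1/N$.

### 4.3 Strongly Convex Objectives

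If $g_0$ is strongly convex, then $\Phi_\lambda(x)\ge c|x|^2$. Inequality (12) below gives $\Phi_\lambda(x)\le Cr^2+Cr|x|$ at perturbed solutions. Hence $\omega(r)\asymp r$, and Theorem 1 gives the rate $1/N$ whatever the multipliers are.

## 5 Discussion

In criterion (2), the difficulty of a problem is set by the sensitivity of its primal solution. Nonunique multipliers create a further obstacle for every method with a fixed sample size, and a random sample size removes it.

The results are asymptotic, and their constants depend on the problem, including $d$ and $m$. We have not optimized the logarithms. SSA draws nearly $N^2$ samples with small probability. By Theorem 3(b), a heavy tail of some kind cannot be avoided when the multiplier is not unique. The proofs use smoothness and the polyhedral shape of $\mathcal X$. We do not know the corresponding law for nonsmooth data or curved domains, or whether a first-order method attains the same rates.

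## 6 Supplementary Material

### 6.1 Proof of Lemma 1

For any random vector $Y$, Cauchy–Schwarz gives

$$
|\mathbb E_QY-\mathbb E_PY|^2\le\chi^2(Q\|P)\,\mathbb E_P|Y|^2 .
$$

This proves the first claim. Applied to $Y=e^{cM^2}$, it shows that $M$ is sub-Gaussian uniformly over $\mathcal U_N$, which proves the second.

Consider the processes $\sqrt n(\hat g_j-g_j^Q)(x)$ and their partial derivatives. Each is a normalized sum of independent centered variables. Its values have sub-Gaussian norm at most $C$, and its increments have sub-Gaussian norm at most $C|x-x'|$. The tail form of Dudley's inequality [19, Theorem 8.1.6] bounds the oscillation of such a process on a bounded subset of $\mathbb R^d$ by $C(1+t)$, with probability at least $1-2e^{-t^2}$. A union bound over the finitely many processes finishes the proof. ∎

### 6.2 Proof of Lemma 2

Assume $x\ne0$. Since $\Phi_{\lambda^\circ}(x)\ge0$ and $e(x)\le r$, we have $g_j(x)\ge-C_0r$ for all $j\in J_+$, with a constant $C_0\ge1$. Put

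$$
b_j=-\max\{g_j(x),-C_0r\},\qquad u=rx/|x| .
$$

Then $|b|_\infty\le C_0r$, the point $x$ is feasible for $\Pi(u,b)$, and $g_0(x)=\Phi_\lambda(x)+\lambda\cdot b$.

Let $y$ solve $\Pi(u,b)$. Its feasibility and $\Phi_\lambda(y)\ge0$ give $g_0(y)\ge\lambda\cdot b$. Its optimality gives $g_0(y)-u\cdot y\le g_0(x)-r|x|$. Therefore

$$
r|x|\le\Phi_\lambda(x)+r|y|\le\Phi_\lambda(x)+r\omega(C_0r).\qquad∎
$$

### 6.3 Proof of Lemma 3

We have $|b_j|\le r$ for $j\in J$. So (5), with $h=0$, gives $k\in S(b)$ with $|k|\le Cr$. For small $r$, the point $k$ lies in $\mathcal X$ and satisfies the constraints of $\phi$ outside $J$. Also $\phi_j(k)\le\phi_j(0)+a_j\cdot k+Cr^2$ for all $j$. This proves (a), and (4) then gives the upper bound in (b).

The function $\phi_0+\sum_j\lambda_j\phi_j-\Phi_\lambda$ is $C_1r$-Lipschitz on $\mathcal X$, and equals $\phi_0(0)+\sigma(b)$ at $0$. Hence, for $x\in\mathcal X$,

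$$
\begin{aligned}
0\le\Phi_\lambda(x)&\le v(\phi)-\phi_0(0)-\sigma(b)+Ce_\phi(x)+C_1r|x|\\
&\le C\big(r^2+e_\phi(x)\big)+C_1r|x| .
\end{aligned} \tag{12}
$$

If $e_\phi(x)\le r$, then (4) gives $e(x)\le C_2r$, where we may take $C_2\ge2C_1$. Lemma 2, at scale $C_2r$, yields

$$
|x|\le C\big(r+e_\phi(x)/r\big)+|x|/2+\omega(Cr).
$$

Together with (12) and $\omega(r)\ge r$, this proves (c). The lower bound in (b) follows from the first line of (12), applied at a solution of $\phi$. ∎

### 6.4 Proof of Lemma 4

Put $b'_j=\phi_j(x)-a_j\cdot x$ for $j\ge0$, and let $b'=(b'_j)_{j\ge1}$. For $j\in J_+\cup\{0\}$,

$$
b'_j-\phi_j(0)=B_j(x)+O(r|x|)=O(rD).
$$

The function $\sigma$ is Lipschitz and depends only on the coordinates in $J_+$. So Lemma 3(b) gives

$$
v(\phi)=b'_0+\sigma(b')+O(rD). \tag{13}
$$

It follows that $x$ violates the inequalities defining $S(b')$ by at most $e_\phi(x)+CrD$. By (5), some $x'\in S(b')$ satisfies

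$$
|x'-x|\le C(e_\phi(x)+rD)\le Cr .
$$

Since $|x'|\le CD$, a small enough $D_0$ ensures that $x'$ lies in $\mathcal X$ and satisfies the constraints of $\phi$ outside $J$.

On the segment from $x$ to $x'$ we have $|\nabla\phi_j-a_j|\le CD$. Thus $\phi_j(x')=b'_j+a_j\cdot x'+O(rD)$. The definition of $S(b')$ and (13) now give $e_\phi(x')\le CrD$. ∎

### 6.5 Proof of Lemma 5

Put $\theta_\ell=\Delta_\ell/w_\ell=2^\ell r_4\le1/\log N$. Suppose that $z_0,\dots,z_{\ell-1}$ have been defined and satisfy (3). Set

$$
q_i=\frac1{w_\ell}\Big[\big(s_i(x_\ell)-\Delta_\ell\big)_+-\sum_{k<\ell}p_ks_i(z_k)\Big].
$$

For $\ell\ge1$ we have $s_i(x_\ell)-\Delta_\ell\ge s_i(x_{\ell-1})-\Delta_{\ell-1}$. So $q_i\ge0$ by (3) at level $\ell-1$, and this is trivial for $\ell=0$. The point $y_\ell$ is an affine combination of $x_\ell,z_0,\dots,z_{\ell-1}$. Therefore

$$
0\le q_i\le s_i(y_\ell)\le q_i+\theta_\ell .
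$$

In particular $y_\ell\in\mathcal X$, which settles the case $\ell=L$.

Let $\ell<L$, and let $\tilde s_i(y,t)$ be the linear function on $\mathbb R^{d+1}$ with $\tilde s_i(y,1)=s_i(y)$. The system

$$
0\le\tilde s_i(y,t)\le q_i\quad\text{for all }i
$$

is solved by $(0,0)$, and $(y_\ell,1)$ violates it by at most $\theta_\ell$. Hoffman's bound gives a solution $(y,t)$ within $C\theta_\ell$ of $(y_\ell,1)$. For large $N$ we have $t\ge3/4$. Then $z=y/t$ lies in $\mathcal X$ and satisfies $\frac34s_i(z)\le q_i$, which is (3). So $z_\ell$ exists, and $|z_\ell-y_\ell|\le|z-y_\ell|\le C\theta_\ell$.

Finally, $y_0=x_0$ and

$$
y_{\ell+1}-y_\ell=3(y_\ell-z_\ell)+(x_{\ell+1}-x_\ell)/w_{\ell+1}.
$$

This increment has norm at most $C\theta_\ell$. Summing the geometric series and using $|x_L-x_0|\le r_4$ gives $|z_\ell-x_L|\le C\theta_\ell$. The identity $\sum_\ell p_\ell z_\ell=x_L$ is the definition of $z_L$. ∎

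### 6.6 Proof of Lemma 6

By the Tarski–Seidenberg theorem, $\omega$ is semialgebraic. A positive semialgebraic function of one variable is asymptotic to $cr^\alpha$ as $r\downarrow0$, for some rational $\alpha$ [6]. Since $r\le\omega(r)\le C$ for small $r$, we have $\alpha\in[0,1]$.

For $x\in\mathcal X$, the polynomial $p(t)=B_j(tx)$ has bounded degree and satisfies $p(0)=p'(0)=0$. Convexity gives $0\le p\le p(1)$ on $[0,1]$. All norms on polynomials of bounded degree are equivalent, so $|p''|\le Cp(1)$ on $[0,1]$. Hence $p(t)\le Ct^2p(1)$. ∎
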